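# Minimax Rates and Exact Prediction Risk for Bayesian Compressed Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed mixed-effects (CME) model of Sarkar, Khare and Srivastava combines a randomly projected covariance with a horseshoe prior on $p$ fixed effects. Its prediction risk is known to vanish when $p$ is small relative to the sample size $N$, the priors are truncated, the error variance is known, and the random effects covariates are very small. We prove that the risk attains the minimax rate $s\log(ep/s)/N$, uniformly over $s$-sparse fixed effects. The result allows $p\gg N$, the untruncated horseshoe, an unknown error variance, and nonvanishing random effects with a misspecified covariance. For $p=o(N)$ and coefficients separated from zero, we also find the exact leading constant. It shows that projecting $q$ random effects onto $o(q)$ directions gives the same first-order risk as ordinary least squares. Finally, fixing the error variance at its true value can make the CME posterior inconsistent.

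**Keywords:** horseshoe prior; minimax rate; misspecification; mixed model; random projection

## 1 Introduction

### 1.1 Setup

Suppose that subject $i=1,\dots,n$ contributes $m_i$ observations. Write $N=\sum_i m_i$ and $m_{\max}=\max_i m_i$. The linear mixed-effects model is

$$y_i=X_i\beta_0+\epsilon_i,\qquad \epsilon_i=Z_ib_i+e_i,\qquad b_i\sim\mathcal N(0,\tau_0^2\Sigma_0),\qquad e_i\sim\mathcal N(0,\tau_0^2I),\tag{1}$$

where $X_i\in\mathbb R^{m_i\times p}$ and $Z_i\in\mathbb R^{m_i\times q}$. Stacking the subjects gives $y=X\beta_0+\epsilon$.

Sampling a $q\times q$ covariance matrix is expensive when $q$ is large. Sarkar, Khare and Srivastava (2025), henceforth SKS, use random projections to replace it by a $k_1\times k_2$ parameter. The resulting likelihood is in general misspecified. We ask how accurately its posterior predicts and how much accuracy the projection costs.

### 1.2 Prior Literature on Mixed Models

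Penalized methods with a proxy covariance were developed by Fan and Li (2012), Bradic et al. (2020) and Li et al. (2022). The last paper proves minimax rates for a weighted lasso. On the Bayesian side, Jeong and Ghosal (2021) obtain contraction rates for spike-and-slab priors when the covariance model contains or closely approximates the truth. Their mixed model example has fixed $q$ and known error variance.

For continuous shrinkage priors and independent Gaussian errors, Song and Liang (2023) obtain the squared rate $s\log p/N$ with a very small global scale. Adaptive results for the horseshoe of Carvalho et al. (2010) are due to van der Pas et al. (2017) for normal means and Wakayama (2026) for orthogonal designs. These results assume a correct likelihood. A wrong error covariance can make a regression posterior overfit badly (Grünwald and van Ommen, 2017).

### 1.3 Prior Literature on Compressed Regression

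Maillard and Munos (2009) and Guhaniyogi and Dunson (2015) study regression on randomly projected predictors. Exact asymptotic risks are known when the observations or the predictors are projected (Dobriban and Liu, 2019; Bach, 2024).

The closest work is Theorem 3.1 of SKS, which concerns a projected covariance. It takes $X$ and $Z_i$ with independent Gaussian entries, the latter of variance $\sigma_Z^2$, and $k_1\asymp k_2\asymp k$. It assumes a known error variance, local scales in a fixed compact subset of $(0,\infty)$, a bounded covariance parameter, and

$$p=o(N),\quad \|\beta_0\|^2=o(N),\quad k^2(\log k+\log\log N)=o(p),\quad \sigma_Z^4k^{-4}n(q^6+m_{\max}^2)=O(1).\tag{2}$$

The conclusion is that the prediction risk is $o(1)$. Apart from factors involving $\sigma_Z$, the bound is the sum of $\|\beta_0\|^2/N$, $1/\log N$ and $p/N$.

### 1.4 Our Contributions

Theorem 3.1 replaces $o(1)$ by the minimax rate, which is $p/N$ without sparsity. It allows $p\gg N$, places no bound on $\|\beta_0\|$, and does not require $\sigma_Z$ to decay. It keeps the Gaussian design of SKS, but the errors need not be Gaussian or independent.

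Theorem 3.2 gives the exact risk for dense fixed effects, and hence the exact cost of compression.

Proposition 3.4 improves the bound of SKS under their own restricted priors. It also shows that the known-variance assumption cannot be kept when $p>N$.

Our proofs use prior mass ratios over shells, as in Ghosal et al. (2000), and a symmetrized lower bound on the marginal likelihood, as in Castillo et al. (2015). They also compare different global scales, as do van der Pas et al. (2017) and Wakayama (2026) in orthogonal problems.

The main additional observation is that the CME covariance family is closed under rescaling and under adding a multiple of the identity. Averaging over $X$ then gives a likelihood ratio inequality, Lemma A.3, that holds for every error vector. It plays the role that convexity of the model plays in Kleijn and van der Vaart (2006).

## 2 Bayesian Compressed Mixed-Effects Models

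### 2.1 Model

Draw $S\in\mathbb R^{k_1\times q}$ and $R\in\mathbb R^{k_2\times q}$ with independent $\mathcal N(0,1/k_1)$ and $\mathcal N(0,1/k_2)$ entries. For $\Gamma\in\mathbb R^{k_1\times k_2}$, let $V_\Gamma$ be block diagonal with blocks $I+Z_iS^\top\Gamma RR^\top\Gamma^\top SZ_i^\top$. The CME model of SKS is

$$\begin{gathered}y\sim\mathcal N(X\beta,\tau^2V_\Gamma),\qquad \beta_j\sim\mathcal N(0,\lambda_j^2\delta^2\tau^2),\\ \lambda_j,\delta\sim\mathcal C^+(0,1),\qquad \Gamma_{jl}\sim\mathcal N(0,\sigma_\Gamma^2),\qquad \tau^2\sim\mathcal{IG}(a_0,b_0),\end{gathered}\tag{3}$$

where the variables in the second line are independent and $\mathcal C^+$ is the half-Cauchy law.

We make one modification: the prior on $\tau$ is conditioned on $\tau\ge\underline\tau$, for an arbitrary fixed $\underline\tau>0$.

### 2.2 Prediction

Put $\Lambda=\operatorname{diag}(\lambda_j^2)$ and $\phi=(\Gamma,\Lambda,\delta)$. The posterior mean of $\beta$ given $\phi$, and the risk studied by SKS, are

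$$\bar\beta(\phi)=\{X^\top V_\Gamma^{-1}X+(\delta^2\Lambda)^{-1}\}^{-1}X^\top V_\Gamma^{-1}y,\qquad \mathcal R(\beta_0)=\frac1N\mathbb E\|X\beta_0-X\bar\beta(\phi)\|^2 .$$

Here $\mathbb P$ and $\mathbb E$ refer to the joint law of the data, the projections, and one posterior draw.

## 3 Theoretical Properties

Limits are taken as $N\to\infty$. The quantities $\tau_0,\underline\tau,\sigma_X,\sigma_\Gamma,a_0,b_0$ are fixed, and everything else may depend on $N$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

Our first assumption concerns the covariates.

**(B1)** The entries of $X$ are i.i.d. $\mathcal N(0,\sigma_X^2)$. The entries of the $Z_i$ have second moments at most $\sigma_Z^2$. The objects $X$, $R$, $S$ and $(Z_1,\dots,Z_n,\epsilon)$ are independent.

The errors enter only through their size and need not follow (1). Call a nonnegative sequence $Y_N$ *tame* if there is a constant $K$ such that $\mathbb EY_N^j=O(1)$ and $\mathbb P(Y_N>K)=O(N^{-j})$ for every $j\ge1$. Sums and products of tame sequences are tame.

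**(B2)** The sequence $\|\epsilon\|^2/N$ is tame.

The compression dimensions are limited by the sample size.

**(B3)** $k_1k_2\mathcal L=o(N)$, where $\mathcal L=\log(Np+\sigma_Zq)$.

**Theorem 3.1.** *Assume (B1)–(B3). Let $1\le s\le p$ satisfy $s\log(ep/s)=o(N)$. Then*

$$\sup_{\|\beta_0\|_0\le s}\mathcal R(\beta_0)=O\left\{\frac{s\log(ep/s)}N\right\}.$$

*Moreover, for every $j\ge1$, a posterior draw $\beta$ satisfies*

$$\sup_{\|\beta_0\|_0\le s}\mathbb E\left\{\|\beta-\beta_0\|^2+\frac{\|X(\beta-\beta_0)\|^2}N\right\}^j=O\left[\left\{\frac{s\log(ep/s)}N\right\}^j\right].\tag{4}$$

The prior does not use $s$, and the rate has no term in $q$, $k_1$ or $k_2$. No estimator has a better rate under (1). Indeed, revealing the $b_i$ leaves a Gaussian linear model, for which this is the minimax rate (Raskutti et al., 2011; Verzelen, 2012).

To identify the constant, we specialize to the Gaussian mixed model. Put $\Theta=\sigma_Z^2\Sigma_0$ and $\theta=\operatorname{tr}\Theta$, so that each error has variance $\tau_0^2(1+\theta)$.

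**(B4)** Model (1) and (B1) hold. The $Z_i,b_i,e_i$ are mutually independent, and $Z_i$ has i.i.d. $\mathcal N(0,\sigma_Z^2)$ entries. Also $\underline\tau\le\tau_0$, $\|\Sigma_0\|+\theta=O(1)$, and $m_{\max}\|\Theta\|=O(N^{1-c})$ for some $c>0$.

Lemma A.6 shows that (B4) implies (B2). The next assumption lets the posterior learn the compressed covariance.

**(B5)** $m_{\max}k_1k_2\mathcal L=o(N)$ and $k_1\le k_2\le q$. Either $\limsup k_2/q<1$ or $k_2^5=o(N)$.

Let $P$ be the orthogonal projection onto the row space of $S$, and put $\kappa=k_1/q$. For $0\le t\le1$, define

$$\begin{aligned}\Omega_{*i}&=\tau_0^2\left[Z_iP\Sigma_0PZ_i^\top+\{1+\theta-\operatorname{tr}(P\Theta)\}I\right],\qquad \mathcal I(P)=\sum_i\mathbb E(\operatorname{tr}\Omega_{*i}^{-1}\mid P),\\ \mathcal I_t&=\tau_0^{-2}\sum_i\mathbb E\operatorname{tr}\left[\{t(I+Z_i\Sigma_0Z_i^\top)+(1-t)(1+\theta)I\}^{-1}\right].\end{aligned}$$

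To separate the effect of compression from that of shrinkage, fix any $a_N\to\infty$ and let $\mathcal B=\{\beta:\min_j\beta_j^2\ge a_Np/N\}$.

**Theorem 3.2.** *Assume (B4), (B5) and $p=o(N)$. Uniformly over $\beta_0\in\mathcal B$,*

$$\mathcal R(\beta_0)=\{1+o(1)\}\,\mathbb E\frac p{\mathcal I(P)}.$$

*If also $m_{\max}=o(q)$ or $\kappa(1-\kappa)\to0$, then $\mathcal R(\beta_0)=\{1+o(1)\}\,p/\mathcal I_\kappa$.*

In the second formula, the true covariance receives weight $k_1/q$ and a multiple of the identity receives the rest. The reason is that, given $Z_iP$, the discarded random effects have an isotropic covariance, which $\tau^2$ absorbs. The working model therefore contains the correct conditional second moments. As for estimating equations (Liang and Zeger, 1986), these determine the first-order risk.

**Corollary 3.3.** *Assume (B4), (B5) and $p=o(N)$. Ordinary least squares has risk $p/\mathcal I_0$. The minimax risk over $\mathcal B$ with $(\Sigma_0,\tau_0)$ known is $\{1+o(1)\}p/\mathcal I_1$. Uniformly over $\mathcal B$:*

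*(a) If $k_1=o(q)$, the ratio of the CME risk to the least squares risk tends to one.*

*(b) If $m_{\max}=o(q)$, the ratio of the CME risk to this minimax risk tends to one if and only if $(1-\kappa)(\mathcal I_1-\mathcal I_0)=o(N)$.*

For example, let $\Sigma_0$ have rank one and let $m_i=m\to\infty$ with $m=o(q)$. Then $\mathcal I_t\sim N/[\tau_0^2\{1+(1-t)\theta\}]$, so the ratio in (b) is $1+(1-\kappa)\theta+o(1)$.

Our last result concerns the restrictions that SKS place on the prior.

**Proposition 3.4.** *(a) Fix $\tau=\tau_0$, and condition the priors in (3) on $\lambda_j^2\in[a,1/a]$ and $\|\Gamma\|\le b$, for constants $0<a<1$ and $b>0$. Assume (B3), (B4), $p=o(N)$, and that $\|\beta_0\|+\sigma_Zq$ grows at most polynomially in $N$. Then*

$$\mathcal R(\beta_0)=O\{(p+k_1k_2\log N)/N\}.$$

*(b) Fix $\tau=\tau_0$ and leave the other priors in (3) unchanged. In (B4), take $\tau_0=\sigma_X=1$, $m_i=q=2$, $k_1=k_2=1$, $\Sigma_0=I_2$ and $p=2N$. If $\sigma_Z$ is a sufficiently large constant, then $\liminf\mathcal R(0)>0$.*

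With $\tau$ learned, the risk in example (b) is $O(\log N/N)$ by Theorem 3.1.

SKS state no condition on $\Sigma_0$. Some bound is needed, and we read their theorem with $\|\Sigma_0\|=O(1)$, $k\le q$, and their half-Cauchy prior on $\delta$. Then (2) gives

$$\theta=O(1),\qquad m_{\max}\sigma_Z^2=O(N^{2/3}),\qquad \sigma_Z^2q^2=O(k),\qquad k^2\log N=o(p)+O(\sqrt N\log N).$$

Their growth conditions therefore imply those of Proposition 3.4(a), and those of Theorem 3.1 with $s=p$. All proofs are in the supplementary material.

## 4 Discussion

Compression does not affect the rate of the prediction risk, but it does affect the constant. Under the assumptions of Theorem 3.2, a first-order gain over least squares requires $k_1$ of order $q$.

The proofs rely on $X$ being Gaussian and independent of the errors. They do not cover $Z_i=X_i$ or the fixed designs of Jeong and Ghosal (2021). We have not removed the lower bound on $\tau$, and we have not determined the exact constant when $p>N$.

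# Supplementary Material

## A The Rate of the Prediction Risk

### A.1 Proof of Theorem 3.1

Throughout, $N$ is large and $c,C$ are positive constants that do not depend on $N$ or $\beta_0$. We often use

$$\mathbb P(\chi^2_d>t)\le2^{d/2}e^{-t/4}.\tag{5}$$

Replace $(X,\beta,\beta_0)$ by $(X/\sigma_X,\sigma_X\beta,\sigma_X\beta_0)$ and put $\omega=\sigma_X\delta\tau$. Then $X$ is standard Gaussian and $\beta_j\sim\mathcal N(0,\lambda_j^2\omega^2)$. Write

$$u=\beta-\beta_0,\qquad \eta=(\tau^2,\Gamma),\qquad \Omega=\tau^2V_\Gamma,\qquad W=\Omega^{-1}\preceq\underline\tau^{-2}I.$$

For an index set $J$, the vector $u_J$ agrees with $u$ on $J$ and is zero elsewhere. The letter $\pi$ denotes priors and their densities. Let $f_\eta$ be the $\mathcal N(0,\Omega)$ density and $f=\int f_\eta\,\pi(d\eta)$. Let $\mathcal F$ be generated by $(R,S,Z_1,\dots,Z_n,\epsilon)$, and let $P_X,E_X$ refer to $X$ given $\mathcal F$.

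*Decoupling the scales.* Let $\tilde{\mathbb P}$ be the analogue of $\mathbb P$ when $\omega$ is a priori independent of $\eta$, with the standard half-Cauchy density $\varpi$. The ratio of the two priors lies in $[1/(C\tau),C\tau]$. By Jensen's inequality,

$$d\mathbb P/d\tilde{\mathbb P}\le C\tau\,\tilde{\mathbb E}(\tau\mid\text{data}).$$

Lemma A.5 shows that $\tau$ has bounded moments under $\tilde{\mathbb P}$. Hence

$$\mathbb EY\le C(\tilde{\mathbb E}Y^2)^{1/2}\quad\text{for all }Y\ge0.\tag{6}$$

It therefore suffices to prove (4) under $\tilde{\mathbb P}$. There the posterior of $u$ is $f(\epsilon-Xu)\pi(du)/\mathcal M$, where $\mathcal M=\int f(\epsilon-Xu)\pi(du)$.

*Decomposition into shells.* Let $c_1\le1$ be the absolute constant in (11) below. If $s>c_1p/12$, replace $s$ by $p$, which changes the rate by a bounded factor. Let $A$ be a set of $s$ indices containing the support of $\beta_0$, and put

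$$L=\log(ep/s),\qquad D=sL,\qquad r^2=D/N.$$

Lemma A.5 provides tame variables $H\ge\|u\|^2$, $U=\|Xu\|^2/(N\|u\|^2)$, and an $\mathcal F$-measurable $v\ge\|\epsilon\|^2/N$. Let $K\ge1$ be a common tameness constant, and work on $\{v\le K\}$. Set

$$C_2=512^2K,\qquad \ell^2=C_2L/N,\qquad J=A\cup\{j:|u_j|>\ell\}.$$

Take $x\ge C_2$ with $\rho^2:=xr^2\le4K$, and put $\nu=\rho^2/\ell^2=xs/C_2\ge s$. Decompose

$$\tilde{\mathbb P}(\rho/2<\|u\|\le\rho\mid\mathcal F)=T_1+T_2,$$

where $T_1$ is the contribution of $\|u_J\|\ge\rho/4$ and $T_2$ is that of $\|u_J\|<\rho/4$. Lemmas A.1 and A.2 give $T_1+T_2\le Ce^{-cx}$ for $x\ge C$. In their proofs, terms $e^{-cN}$ are absorbed because $x\le4KN$.

Sum this bound over dyadic shells covering $\|u\|^2\le K$. On $\{v>K\}\cup\{H>K\}$, use $\|u\|^2/r^2\le NH$, tameness, and Cauchy–Schwarz. This gives $\tilde{\mathbb E}(\|u\|^2/r^2)^j=O(1)$ for every $j$.

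Since $\|Xu\|^2/N=U\|u\|^2$, we obtain (4). The risk bound follows by Jensen's inequality, because $\bar\beta(\phi)$ is a conditional posterior mean. ∎

### A.2 Upper Bound for $T_2$

Let $h_\omega$ be the prior density of $\beta_j$ given $\omega$. It is even and decreasing in $|z|$. By Theorem 1 of Carvalho et al. (2010),

$$h_\omega(z)\asymp\omega^{-1}\log(1+\omega^2/z^2),\tag{7}$$

with absolute constants. For $0<t<1$, we also have

$$h_{t\omega}=t\,h_\omega+(1-t)g,\tag{8}$$

where $g$ is an even probability density with variance $t\omega^2$. Indeed, the corresponding difference of mixing densities is

$$\frac2\pi\left(\frac t{t^2+\lambda^2}-\frac t{1+\lambda^2}\right)=\frac2\pi\frac{t(1-t^2)}{(t^2+\lambda^2)(1+\lambda^2)},\qquad\lambda>0,$$

which has mass $1-t$ and second moment $t(1-t)$.

**Lemma A.1.** *On $\{v\le K\}$, $T_2\le Ce^{-cx}$ for $x\ge C$.*

*Proof.* If $s=p$, then $T_2=0$. Assume therefore that $s\le c_1p/12$.

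*Step 1: a lower bound on $\mathcal M$.* Let $\pi_\omega$ be the prior of $u$ given $\omega$. For $B\subset A^c$, define

$$\mathcal M(\omega)=\int f(\epsilon-Xu)\pi_\omega(du),\qquad \mathcal M_B(\omega)=\int f(\epsilon-Xu_{B^c})\pi_\omega(du).$$

Put $t_\omega=\min\{1/2,s/(Np\omega^2)\}$. Draw $t$ uniformly from $[t_\omega/2,t_\omega]$. Given $t$, include each $j\notin A$ in $B$ independently with probability $1-t$. Write $E_B$ for expectation over $(t,B)$.

By (5), $\|X\|_F^2\le2Np$ outside an event of probability $e^{-cN}$. In $\mathcal M(t\omega)$, use $h_{t\omega}\ge th_\omega$ on $A$ and expand (8) on $A^c$. Lemma A.3(i) removes the coordinates drawn from $g$, at the cost of a factor $\exp(-Ct\omega^2\|X\|_F^2)\ge e^{-Cs}$. Thus

$$\mathcal M(t\omega)\ge t^se^{-Cs}E_B\{\mathcal M_B(\omega)\mid t\}.$$

Since $\varpi$ is decreasing, for every $\omega$ we have

$$\mathcal M\ge\int_{t_\omega/2}^{t_\omega}\varpi(t\omega)\mathcal M(t\omega)\,\omega\,dt\ge\omega\varpi(\omega)(t_\omega/2)^{s+1}e^{-Cs}E_B\mathcal M_B(\omega).\tag{9}$$

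*Step 2: averaging over the columns in $B$.* Let $\psi(z)=z^2$ for $|z|\le1$ and $\psi(z)=-z^2$ otherwise. Put $\Psi_B=\sum_{j\in B}\psi(u_j/\ell)$.

On the set $E$ defining $T_2$, we have $\|u_{J^c}\|^2\ge3\rho^2/16$ and $\|u_J\|^2\le\rho^2/16$. Hence $\Psi_{A^c}\ge\nu/8$ and $E_B\Psi_B\ge\nu/16$. For any $a>0$, two applications of Jensen's inequality give

$$\frac{1_E(u)}{E_B\mathcal M_B(\omega)}\le1_E(u)\,e^{-a\nu/16}\exp E_B\{a\Psi_B-\log\mathcal M_B(\omega)\}\le e^{-a\nu/16}E_B\frac{1\{\|u_B\|\le\rho\}e^{a\Psi_B}}{\mathcal M_B(\omega)}.$$

The denominator $\mathcal M_B(\omega)$ does not involve the columns of $X$ in $B$. By Lemma A.3(ii) with $\alpha=0$, the average of $f(\epsilon-Xu)$ over those columns is at most $e^{Ck_1k_2\rho^2}f(\epsilon-Xu_{B^c})$ when $\|u_B\|\le\rho$.

Write $w=\omega/\ell$, $\mu=pw$ and $\chi_a(w)=\int e^{a\psi}h_w$. Since $N\ell^2\le C_2p/s$, we have $1/t_\omega\le2+C_2\mu^2/s^2$. Combining these facts with (9) gives

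$$T_2\le e^{-cN}+e^{Cs+Ck_1k_2\rho^2}\int_0^\infty(1+\mu/s)^{4s}e^{-a\nu/16}E_B\{t+(1-t)\chi_a(w)\}^{p-s}\,\frac{d\mu}\mu,\tag{10}$$

where $a$ may depend on $\mu$.

*Step 3: the integral.* By (7), $h_w(z)\le Cw/z^2$, so $\chi_a(w)\le1+Cwe^a$ for all $a>0$. For $a\le1$, the regions $|z|\le1$ and $|z|>a^{-1/2}$ give

$$\chi_a(w)\le1+(Ca-c\sqrt a)\min(1,w).$$

Fix $a_1>0$ so small that the coefficient is negative. The bound $h_w(z)\le C(w|z|)^{-1/2}$ also gives $\chi_{a_1}(w)\le Cw^{-1/2}$. Since $t\le\min(1/2,w^{-2})$, there is an absolute $c_1\in(0,1]$ such that

$$t+(1-t)\chi_{a_1}(w)\le(1+w)^{-c_1}\quad\text{for all }w>0.\tag{11}$$

For $\mu\ge1$, take $a=a_1$. Bernoulli's inequality gives

$$(1+\mu/p)^{-c_1p/2}\le\{1+c_1\mu/(12s)\}^{-6s}\le e^{Cs}(1+\mu/s)^{-6s}.$$

As $p-s\ge p/2$ and $(1+\mu/s)^{-2s}\le(1+\mu)^{-2}$, this part of the integral is at most $e^{Cs-a_1\nu/16}$.

For $\mu<1$, take $a=a_1+\log(1/\mu)$. The expectation in (10) is then at most $\exp(Cpwe^a)\le C$. This part of the integral is at most $Ce^{-a_1\nu/16}\int_0^1\mu^{\nu/16-1}d\mu$.

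Finally, $k_1k_2\rho^2=\nu k_1k_2\ell^2=o(\nu)$ by (B3). Hence $T_2\le e^{-cN}+e^{Cs-c\nu}$, and $\nu=xs/C_2$. ∎

### A.3 Upper Bound for $T_1$

**Lemma A.2.** *On $\{v\le K\}$, $T_1\le Ce^{-cx}$ for $x\ge C$.*

*Proof.* On the shell, $|J|\le s+\nu\le2\nu$. The number of index sets of size at most $2\nu$ is at most $(p/s)^{2\nu}(1+s/p)^p\le e^{2\nu L}$.

By (5), there is an event $\mathcal A$ of $P_X$-probability at least $1-e^{-\nu L}$ on which all these sets satisfy $\|(X^\top\epsilon)_J\|^2\le16\nu L\|\epsilon\|^2$. On $\mathcal A$,

$$\epsilon^\top Xu_J\le4\rho\sqrt{KN\nu L}=N\rho^2/128.$$

Apply Lemma A.3(ii) with $\alpha=\min\{1/(4K),1/(3\underline\tau^2)\}$. For $u$ in the set defining $T_1$,

$$E_X\{f(\epsilon-Xu)1_{\mathcal A}\}\le f(\epsilon)\exp\left(Ck_1k_2\rho^2-\frac{\alpha N\rho^2}{64}+\frac{\alpha N\rho^2}{128}\right)\le f(\epsilon)e^{-cxD}.$$

Lemma A.4 and (14) now give $T_1\le e^{-\nu L}+e^{-cN}+(4x)^{CD}e^{CD-cxD}$. ∎

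### A.4 Auxiliary Results

**Lemma A.3.** *Fix $z\in\mathbb R^N$.*

*(i) If $\xi$ is a symmetric random vector, then $E_\xi f(z+\xi)\ge f(z)\exp\{-E_\xi\|\xi\|^2/(2\underline\tau^2)\}$.*

*(ii) Fix $u$ and $J$. If $0\le\alpha\le1/(3\underline\tau^2)$ and $\alpha\|u\|^2\le1$, then*

$$E_X\{f(z-Xu)e^{-\alpha z^\top Xu_J}\}\le f(z)\exp\left\{Ck_1k_2\|u\|^2-\frac\alpha2(N-\alpha\|z\|^2)\|u_J\|^2\right\}.$$

*Proof.* For (i), apply Jensen's inequality to $f_\eta(z+\xi)=f_\eta(z)\exp(-z^\top W\xi-\xi^\top W\xi/2)$ and integrate over $\eta$.

For (ii), put $\varkappa=1+\alpha\|u_J\|^2$. The exponential tilt shifts the mean of $Xu_J$ to $-\alpha\|u_J\|^2z$ and leaves $Xu_{J^c}$ unchanged. Gaussian convolution gives

$$E_X\{f_\eta(z-Xu)e^{-\alpha z^\top Xu_J}\}=e^{\alpha^2\|z\|^2\|u_J\|^2/2}\,\varkappa^{-N}f_{\eta'}(z),$$

where $\eta'$ has covariance $(\Omega+\|u\|^2I)/\varkappa^2$. This covariance belongs to the CME family, with

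$$\tau'^2=\frac{\tau^2+\|u\|^2}{\varkappa^2},\qquad \Gamma'=\frac{\tau}{(\tau^2+\|u\|^2)^{1/2}}\Gamma .$$

Since $\varkappa^2\le1+\|u\|^2/\underline\tau^2$, we have $\tau'\ge\underline\tau$ and $|\log(\tau'^2/\tau^2)|\le\|u\|^2/\underline\tau^2$.

The map $\eta\mapsto\eta'$ is injective and triangular, with inverse Jacobian $\varkappa^2(1+\|u\|^2/\tau^2)^{k_1k_2/2}$. The prior density of $\Gamma'$ is at least that of $\Gamma$. The log prior density of $\tau^2$ is Lipschitz in $\log\tau^2$ on its support. Changing variables therefore gives

$$\int f_{\eta'}(z)\pi(d\eta)\le e^{Ck_1k_2\|u\|^2}f(z).$$

Conclude using $\log\varkappa\ge\alpha\|u_J\|^2/2$. ∎

For the prior of $u$ under $\tilde{\mathbb P}$, define

$$F(\rho)=\pi(\|u\|\le\rho),\qquad \underline F(r)=\int_{\|u\|\le r}\min\{\pi(u),\pi(-u)\}\,du .$$

In the next two lemmas, $r$ is any number in $(0,1]$.

**Lemma A.4.** *For all $\rho\ge r$, $F(\rho)\le(2\rho/r)^{CD}\underline F(r)$.*

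*Proof.* We first show that, for all $y\in\mathbb R$ and $w,\omega>0$,

$$\int h_\omega(y+z)e^{-z^2/w^2}dz\le C(1+w/\omega)\,w\,h_\omega(|y|+w).\tag{12}$$

By scaling, take $w=1$. Equation (8) implies that $z^2h_\omega(z)$ increases with $|z|$. Hence

$$h_\omega(|y+z|+1)\le(1+|z|)^2h_\omega(|y|+1).$$

Where $|y+z|\ge1$, combine this with $h_\omega(y+z)\le4h_\omega(|y+z|+1)$. Where $|y+z|<1$, it gives $e^{-z^2}\le Ch_\omega(|y|+1)/h_\omega(2)$, while (7) gives $\int_{-1}^1h_\omega\le C(1+1/\omega)h_\omega(2)$. This proves (12).

Now put $w=r/(2\sqrt s)$, $t=r/(2\rho)$, and

$$G(\omega)=\prod_{j\in A}w\,h_\omega(|\beta_{0j}|+w),\qquad \Phi(z)=\pi_1(\|u_{A^c}\|\le z).$$

For $\underline F$, restrict to $\max_{j\in A}|u_j|\le w$ and $\|u_{A^c}\|\le r/2$. For $F$, use $1\{\|u_A\|\le\rho\}\le e^{s-s\|u_A\|^2/\rho^2}$ and apply (12) with width $w/t$. We obtain

$$\begin{aligned}\underline F(r)&\ge\int G(\omega)\Phi\{r/(2\omega)\}\varpi(\omega)\,d\omega,\\ F(\rho)&\le(C/t^2)^s\int(1+w/\omega)^sG(\omega)\Phi(\rho/\omega)\varpi(\omega)\,d\omega.\end{aligned}\tag{13}$$

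Split the last integral at $\omega_0=ws/p$. For $\omega\ge\omega_0$, we have $(1+w/\omega)^s\le e^D$, $G(\omega)\le t^{-s}G(t\omega)$ and $\varpi(\omega)\le\varpi(t\omega)$. Changing variables to $t\omega$ bounds this part by $e^Dt^{-s-1}\underline F(r)$.

For $\omega<\omega_0$ and $\omega'\in[\omega_0/2,\omega_0]$, (7) gives $(1+w/\omega)^sG(\omega)\le e^{CD}G(\omega')$. Also $\varpi\asymp1$ on $(0,\omega_0]$. This part is therefore at most $e^{CD}\underline F(r)$, provided that

$$\Phi\{r/(2\omega_0)\}=\pi_{\omega_0}(\|u_{A^c}\|^2\le sw^2)\ge e^{-Cs}.$$

To check this, take a small constant $a$. By (7), the event $\max_{j\notin A}|u_j|\le aw$ has probability at least $e^{-C_as}$. Given this event, $\|u_{A^c}\|^2$ has mean at most $Cp\omega_0aw=Casw^2$. Choose $a\le1/(2C)$ and apply Markov's inequality. ∎

**Lemma A.5.** *For $t\ge3$,*

$$P_X\{\mathcal M<f(\epsilon)\underline F(r)e^{-CtNr^2}\}\le e^{-tN/8}.\tag{14}$$

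*Put $H=\det(\Omega+\|u\|^2I)^{1/N}\ge\tau^2+\|u\|^2$ and $v=1+\|\epsilon\|^2/N+f(\epsilon)^{-8/N}$. Then*

$$\tilde{\mathbb P}\{\max(H,U)>z\mid\mathcal F\}\le Cz^{-cN}\quad\text{for }z\ge Cv.\tag{15}$$

*The variables $v$, $H$ and $U$ are tame under $\tilde{\mathbb P}$.*

*Proof.* Normalize the integrand of $\underline F(r)$ to a symmetric probability density. Let $Y$ be the average of $\|Xu\|^2/r^2$ under it. Lemma A.3(i) gives $\mathcal M\ge f(\epsilon)\underline F(r)e^{-Cr^2Y}$. Jensen's inequality gives $E_Xe^{Y/4}\le2^{N/2}$, and (14) follows.

Next consider the event $z<\max(H,U)\le2z$, on which $\|u\|^2\le2z$. For fixed $(u,\eta)$ and $z\ge C$, Gaussian convolution and (5) give

$$E_Xf_\eta(\epsilon-Xu)\le H^{-N/2},\qquad E_X\{f_\eta(\epsilon-Xu)1(U>z)\}\le\underline\tau^{-N}2^{N/2}e^{-Nz/4}\le z^{-N/2}.$$

By Lemma A.4 and $D=o(N)$, the posterior numerator of this event has mean at most $z^{-N/2}F(\sqrt{2z})\le z^{-3N/8}\underline F(1)$.

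For $z\ge Cv$, apply (14) with $r=1$ and $t=c\log z$. It gives $\mathcal M\ge z^{-N/4}\underline F(1)$ outside probability $z^{-cN}$. Summing over dyadic values of $z$ proves (15).

It remains to show that $v$ is tame. Put

$$\zeta^2=N^{-1}\|R\|_F^2\sum_i\|Z_iS^\top\|_F^2,\qquad\text{so that}\quad\mathbb E\zeta^2\le\sigma_Z^2q^2.$$

The prior mean of $\operatorname{tr}V_\Gamma-N$ is $\sigma_\Gamma^2N\zeta^2$. Scale $\Gamma$ by $(1+\sigma_\Gamma\zeta)^{-1}$ and apply Markov's inequality. Since the density of $\Gamma$ decreases along rays,

$$\pi(\operatorname{tr}V_\Gamma\le3N)\ge\tfrac12(1+\sigma_\Gamma\zeta)^{-k_1k_2}.\tag{16}$$

On this set, $\det V_\Gamma\le3^N$. Restrict also to $\tau^2\in[w,2w]$, where $w=\underline\tau^2+\|\epsilon\|^2/N$. This interval has prior mass at least $cw^{-a_0}$, and there $f_\eta(\epsilon)\ge(Cw)^{-N/2}$. Hence

$$f(\epsilon)^{-8/N}\le C(1+\|\epsilon\|^2/N)^5(1+\sigma_\Gamma\zeta)^{\alpha},\qquad\alpha=8k_1k_2/N=o(1/\mathcal L).$$

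The last factor has bounded moments by Jensen's inequality. It exceeds $e$ with probability at most $Ce^{2\mathcal L-2/\alpha}$, so it is tame. Thus $v$ is tame by (B2), and $H,U$ are tame by (15). ∎

**Lemma A.6.** *Assumption (B4) implies (B2) and $\mathbb E\|\epsilon_i\|^4\le Cm_i^2$.*

*Proof.* Conditioning on $b_i$ shows that $\|\epsilon_i\|^2$ has the law of $\tau_0^2(1+g^\top\Theta g)\chi^2_{m_i}$, where $g$ is standard Gaussian and the factors are independent. This gives the fourth moment bound.

For $j\ge2$, the squared $L^j$ norm of the centered variable is at most $C_j(m_i+m_i^2\|\Theta\|_F^2)$. Also $\|\Theta\|_F^2\le\theta\|\Theta\|$. By the Marcinkiewicz–Zygmund inequality, $\|\epsilon\|^2/N-\tau_0^2(1+\theta)$ has $L^j$ norm $O(N^{-c/2}+N^{-1/2})$ for every $j$. ∎

## B The Exact Prediction Risk

Put $\Omega_*=\operatorname{diag}(\Omega_{*i})$, $W_*=\Omega_*^{-1}$ and $\Delta=W-W_*$. Define

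$$Q(d\eta)=f_\eta(\epsilon)\pi(d\eta)/f(\epsilon).$$

This is the posterior of $\eta$ based on the errors alone. It does not depend on $X$.

### B.1 Proof of Theorem 3.2

Take any sequence $\beta_0\in\mathcal B$. Theorem 3.1 with $s=p$ gives $\|u\|^2=O_P(p/N)$. By (6), stochastic orders under $\tilde{\mathbb P}$ also hold under $\mathbb P$.

*Step 1: comparison with $Q$.* Fix $x\ge1$ and put $\rho^2=xp/N$. On $\{v\le K\}$, every set $E$ of pairs $(X,\eta)$ satisfies

$$\tilde{\mathbb P}(E,\ \|u\|\le\rho\mid\mathcal F)\le e^{Cxp}\{(P_X\otimes Q)(E)\}^{1/2}+e^{-cN}.\tag{17}$$

To see this, use $f_\eta(\epsilon-Xu)\le f_\eta(\epsilon)e^{\epsilon^\top WXu}$ and $E_Xe^{2\epsilon^\top WXu}\le e^{CN\rho^2}$. By Cauchy–Schwarz, the posterior numerator has mean at most $F(\rho)f(\epsilon)e^{Cxp}\{(P_X\otimes Q)(E)\}^{1/2}$. Now apply Lemma A.4 and (14) with $r=\rho$.

For fixed $\eta$ and $\gamma\in(0,1)$, Bernstein's inequality and a $1/4$-net of the sphere give

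$$P_X\{\|X^\top WX-\operatorname{tr}(W)I\|>\gamma N\}\le2\cdot9^pe^{-c\gamma^2N}.\tag{18}$$

By (5), $P_X\{\|X^\top\Delta\epsilon\|^2>tp\|\Delta\epsilon\|^2\}\le2^{p/2}e^{-tp/4}$. Apply (17) to these two events, taking $t$ large, and to the event in Lemma B.1. Since $p=o(N)$, we obtain

$$\|X^\top WX-\operatorname{tr}(W_*)I\|=o_P(N),\qquad\|X^\top\Delta\epsilon\|^2=o_P(Np).$$

Chebyshev's inequality gives $\operatorname{tr}W_*=\mathcal I(P)+o_P(N)$. Jensen's inequality and $\Omega_*\succeq\tau_0^2I$ give $\mathcal I(P)\asymp N$. Hence $\hat\beta=(X^\top WX)^{-1}X^\top Wy$ satisfies

$$\hat\beta-\beta_0=X^\top W_*\epsilon/\mathcal I(P)+o_P(\sqrt{p/N}).\tag{19}$$

*Step 2: shrinkage is negligible.* Given $(\beta,\omega)$, the variable $\xi_j=\beta_j^2/(\omega^2\lambda_j^2)$ has posterior density proportional to $e^{-\xi/2}/(\xi+\beta_j^2/\omega^2)$. It is stochastically smaller than $\chi^2_2$, so $\mathbb E\xi_j^2\le8$.

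Since $\beta_0\in\mathcal B$, with probability tending to one we have $|\beta_j|\ge|\beta_{0j}|/2$ and $|\hat\beta_j|\le2|\beta_{0j}|$ for all $j$. On this event,

$$\|(\omega^2\Lambda)^{-1}\hat\beta\|^2\le64\sum_j\xi_j^2/\beta_{0j}^2=o_P(N).$$

Now $\bar\beta-\hat\beta=-\{X^\top WX+(\omega^2\Lambda)^{-1}\}^{-1}(\omega^2\Lambda)^{-1}\hat\beta$. Thus $\|\bar\beta-\hat\beta\|^2=o_P(1/N)$, and (19) holds for $\bar\beta$.

*Step 3: the risk.* We have $\|X^\top X-NI\|=o_P(N)$. Also $\|X^\top W_*\epsilon\|^2=\|W_*\epsilon\|^2\chi_p^2$, with $\chi^2_p$ independent of $\mathcal F$. By Lemma B.1,

$$\frac{\|X(\bar\beta-\beta_0)\|^2}p=\frac N{\mathcal I(P)}\frac{\chi^2_p}p+o_P(1).$$

The left side is bounded in $L^2$ by (4), and the leading term on the right is bounded in $L^2$ because $\mathcal I(P)\asymp N$. Taking expectations proves the first assertion.

*Step 4: averaging the projection.* Let $G_i$ be a standard Gaussian $m_i\times q$ matrix. For $0\preceq B\preceq\Theta$, define

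$$M_i(B)=(1+\theta-\operatorname{tr}B)I+G_iBG_i^\top\succeq I,\qquad \mathcal J(B)=\tau_0^{-2}\sum_iE_G\operatorname{tr}M_i(B)^{-1}.$$

Then $\mathcal I_t=\mathcal J(t\Theta)$. The matrices $P\Theta P$ and $\Theta^{1/2}P\Theta^{1/2}$ have the same spectrum, so $\mathcal I(P)=\mathcal J(\Theta^{1/2}P\Theta^{1/2})$.

For $M,M'\succeq I$, we have $|\operatorname{tr}M^{-1}-\operatorname{tr}M'^{-1}|\le\|M-M'\|_1$. Direct calculation gives

$$E_G\|M_i(B)-M_i(B')\|_F^2=m_i(m_i+1)\|B-B'\|_F^2,\qquad E_G\|M_i(B)-M_i(B')\|_1\le2m_i\|B-B'\|_1 .$$

Therefore

$$|\mathcal J(B)-\mathcal J(B')|\le CN\min\{\sqrt{m_{\max}}\|B-B'\|_F,\ \|B-B'\|_1\}.\tag{20}$$

The projection $P$ is uniformly distributed, with mean $\kappa I$. If $k_1<q$, then in any fixed orthonormal basis $P_{jj}\sim\mathrm{Beta}\{k_1/2,(q-k_1)/2\}$ and $\sum_{l\ne j}P_{jl}^2\le1/4$. Every entry therefore has variance at most $1/q$.

Work in an eigenbasis of $\Theta$ for the Frobenius norm, and use $P-\kappa I=(1-\kappa)P-\kappa(I-P)$ for the trace norm. This gives

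$$\mathbb E\|\Theta^{1/2}(P-\kappa I)\Theta^{1/2}\|_F^2\le\theta^2/q,\qquad\mathbb E\|\Theta^{1/2}(P-\kappa I)\Theta^{1/2}\|_1\le2\kappa(1-\kappa)\theta.$$

Under either additional condition, (20) yields $\mathbb E|\mathcal I(P)-\mathcal I_\kappa|=o(N)$. Both quantities are of order $N$, so the second assertion follows. ∎

### B.2 Proof of Corollary 3.3

Let $\Omega_0$ be the covariance of $\epsilon$ given the $Z_i$, and let $\Pi$ project onto the columns of $X$. The least squares risk is $N^{-1}\mathbb E\operatorname{tr}(\Pi\Omega_0)=\tau_0^2(1+\theta)p/N=p/\mathcal I_0$.

The set $\mathcal B$ contains arbitrarily large cubes. For smooth priors spread over such cubes, the Bayes risk given the covariates tends to the constant risk of generalized least squares. By Fatou's lemma, that estimator is minimax.

By (18) and Chebyshev's inequality, its conditional risk is

$$N^{-1}\operatorname{tr}\{X^\top X(X^\top\Omega_0^{-1}X)^{-1}\}=\{1+o_P(1)\}p/\mathcal I_1.$$

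By the Gauss–Markov theorem, this is at most $N^{-1}\operatorname{tr}(\Pi\Omega_0)$. The latter has $L^2$ norm $O(p/N)$, because the diagonal entries of $\Pi$ in an eigenbasis of $\Omega_0$ are $\mathrm{Beta}\{p/2,(N-p)/2\}$. We may therefore take expectations.

Part (a) follows from Theorem 3.2 and (20).

For (b), note that $t\mapsto\mathcal I_t$ is convex with derivative zero at $t=0$, and hence nondecreasing. Together with (20), this gives

$$(1-\kappa)(\mathcal I_1-\mathcal I_0)\le\mathcal I_1-\mathcal I_\kappa\le\min\{\mathcal I_1-\mathcal I_0,\ C(1-\kappa)N\}.$$

Bounding the minimum by the geometric mean proves the equivalence. ∎

### B.3 Concentration of the Working Covariance

**Lemma B.1.** *Assume (B4) and (B5). Then $\|W_*\epsilon\|^2=\operatorname{tr}W_*+o_P(N)$. For each $\gamma>0$, there is $c_\gamma>0$ such that, with probability tending to one,*

$$Q\{|\operatorname{tr}\Delta|+\|\Delta\epsilon\|^2>\gamma N\}\le e^{-c_\gamma N}.$$

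*Proof. Step 1: the model contains $\Omega_*$.* Let $\mathcal H$ be generated by $R$, $S$ and the $Z_iP$. Every working covariance is $\mathcal H$-measurable. Given $S$, the matrices $Z_iP$ and $Z_i(I-P)$ are independent. Hence, given $\mathcal H$, the $\epsilon_i$ are independent with second moment matrices $\Omega_{*i}$.

The matrix $\Omega_*$ is the working covariance at $\eta_*=(\tau_*^2,\Gamma_*)$, where $\tau_*^2=\tau_0^2\{1+\theta-\operatorname{tr}(P\Theta)\}$ and

$$\Gamma_*=\frac{\tau_0}{\tau_*}\left[\{(SS^\top)^{-1}S\Sigma_0S^\top(SS^\top)^{-1}\}^{1/2},\ 0\right](RR^\top)^{-1/2}.$$

In particular, $\|\Gamma_*\|_F^2\le Ck_1\|(SS^\top)^{-1}\|\,\|(RR^\top)^{-1}\|$.

For $k\le q$, the least singular value of a standard Gaussian $k\times q$ matrix exceeds $\sqrt q-\sqrt k-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Its reciprocal is also $O_P(\sqrt k)$ (Edelman, 1988, applied to a square submatrix). Thus the two inverse norms are $O_P(1)$ if $\limsup k_2/q<1$, and $O_P(k_2^2)$ always. By (B5), $\|\Gamma_*\|_F^2=o_P(N)$.

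*Step 2: discretization.* Let $\mathcal K=\{\eta:\underline\tau^2\le\tau^2\le N,\ \|\Gamma\|_F\le N\}$. On $\{v\le K\}$,

$$Q(\mathcal K^c)\le C^N(N^{-N/2}+e^{-cN^2})\le e^{-N}.$$

On $\mathcal K$, the map $\eta\mapsto\Omega$ has Lipschitz constant at most $CN^3(1+\zeta^2)$ in operator norm. With probability tending to one, $\zeta\le e^{2\mathcal L}$ and $\eta_*\in\mathcal K$.

On this event, parameters within distance $e^{-C\mathcal L}$ have covariances within $1/N$. Their matrices $W$ and $\Delta^2$ differ by $O(1/N)$, and their log determinants differ by $O(1)$. There is a net of $\mathcal K$ with this mesh and at most $e^{Ck_1k_2\mathcal L}$ points. Integrating over a neighborhood of $\eta_*$ of the same radius gives

$$f(\epsilon)\ge f_{\eta_*}(\epsilon)\exp\{-Ck_1k_2\mathcal L-C\|\Gamma_*\|_F^2-O_P(1)\}=f_{\eta_*}(\epsilon)e^{-o_P(N)}.\tag{21}$$

*Step 3: a uniform law of large numbers.* For $B_\eta$ equal to $W$, $\Delta^2$ or $W_*^2$, we claim that

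$$\sup_{\eta\in\mathcal K}|\epsilon^\top B_\eta\epsilon-\operatorname{tr}(B_\eta\Omega_*)|=o_P(N).\tag{22}$$

These matrices are block diagonal and uniformly bounded. Drop the subjects with $\|\epsilon_i\|^2>tm_i$. By Lemma A.6, this changes the quadratic forms and their conditional means, uniformly in $\eta$, by a variable of mean at most $CN/t$.

Given $\mathcal H$, Hoeffding's inequality bounds the probability of a deviation $\gamma N$ in the remaining sum by $2\exp\{-c\gamma^2N/(t^2m_{\max})\}$. By (B5), the union bound over the net tends to zero. Letting $t\to\infty$ proves (22). The choice $B_\eta=W_*^2$ gives the first assertion.

*Step 4: concentration.* Let $\mu_l$ and $g_l$ be the eigenvalues and orthonormal eigenvectors of $M=\Omega_*^{1/2}W\Omega_*^{1/2}$. Put $\mathrm{KL}=\frac12\sum_l(\mu_l-1-\log\mu_l)$.

By (22), $\log\{f_{\eta_*}(\epsilon)/f_\eta(\epsilon)\}=\mathrm{KL}+o_P(N)$ uniformly on $\mathcal K$. With (21), this shows that $Q(\mathrm{KL}>\gamma'N)$ is exponentially small for each $\gamma'>0$, with probability tending to one.

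Since $M\preceq C\Omega_*$, we have $W_*\preceq CM^{-1}$ as well as $W_*\preceq CI$. Thus $g_l^\top W_*g_l\le C/\max(1,\mu_l)$, and

$$|\operatorname{tr}\Delta|+\operatorname{tr}(\Delta^2\Omega_*)\le\sum_l\{|\mu_l-1|+(\mu_l-1)^2\}g_l^\top W_*g_l\le C\sum_l|\mu_l-1|\le\frac{\gamma N}4+C_\gamma\mathrm{KL}.$$

Choose $\gamma'=\gamma/(4C_\gamma)$ and apply (22) with $B_\eta=\Delta^2$. ∎

## C The Restricted Priors

### C.1 Proof of Proposition 3.4(a)

Here $\omega$ is half-Cauchy with a fixed scale, so no decoupling is needed. Put $D'=p+k_1k_2\log N$.

We first show that Lemma A.4 holds with $D'$ in place of $D$, for $N^{-1/2}\le r\le1$.

If $\|\beta_0\|\ge2\rho$, the values of $\beta^\top\Lambda^{-1}\beta$ on $\|u\|\le\rho$ differ by a factor of at most $9/a^2$. Rescaling $\omega$ by $3/a$ shows that the prior density varies there by a factor of at most $C^p$. This suffices.

If $\|\beta_0\|<2\rho$, restrict $\omega$ to $[\rho/\sqrt p,2\rho/\sqrt p]$. The prior density on $\|\beta\|\le3\rho$ is then at least $(c\sqrt p/\rho)^p/\{N(1+\rho)\}$. Hence $\underline F(r)\ge(cr/\rho)^p/\{N(1+\rho)\}$, which also suffices.

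Consequently, (14) and (15) hold. Under the restricted prior, the entries of $\Gamma$ are uncorrelated with variance at most $b^2$, and the density decreases along rays. Thus (16) holds with $b$ in place of $\sigma_\Gamma$, and

$$f(\epsilon)\ge(1+b\zeta)^{-k_1k_2}e^{-CN-C\|\epsilon\|^2}.$$

For a suitable $K$, it follows that $\mathbb P(v>K)$ decays faster than every power of $N$.

Since $\bar\beta$ minimizes a penalized weighted sum of squares, comparison with $\beta=0$ gives

$$\|y-X\bar\beta\|^2\le\|V_\Gamma\|\,\|y\|^2\le(1+b^2N\zeta^2)\|y\|^2.$$

This has polynomial $L^2$ norm, so $\{v>K\}$ contributes $o(1/N)$ to the risk.

On $\{v\le K\}$, replace $\bar\beta$ by $\beta$ using Jensen's inequality. By (15), we may restrict to $\max(H,U)\le K'$ for a constant $K'$. There the loss is bounded, so events of probability $O(1/N)$ may be discarded. Also $\operatorname{tr}W\ge N/H\ge N/K'$.

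Discard $\{\zeta>N^C\}$ and $\{\|X\|^2>CN\}$. Cover $\{\|\Gamma\|\le b\}$ as in Lemma B.1, with $e^{Ck_1k_2\log N}$ points. By (5), (18) and a union bound, outside probability $O(1/N)$, every $\Gamma$ with $\operatorname{tr}W\ge N/K'$ satisfies

$$\|X^\top W\epsilon\|^2\le CND',\qquad X^\top WX\succeq cNI.$$

For these $\Gamma$, we have $f_\eta(\epsilon-Xu)\le f_\eta(\epsilon)e^{CD'-cN\|u\|^2}$.

Apply (14) with $r^2=D'/N$ and discard its exceptional event. The shell with $\rho^2=xr^2$ then has posterior mass at most $(4x)^{CD'}e^{CD'-cxD'}$. Summing over shells proves the claim. ∎

### C.2 Proof of Proposition 3.4(b)

Let $\Pi_\perp$ be the block diagonal projection orthogonal to the vectors $Z_iS^\top$. It has rank $N/2$. For every $\Gamma$, we have $V_\Gamma\Pi_\perp=\Pi_\perp$ and $V_\Gamma^{-1}\succeq\Pi_\perp$.

Take $\sigma_Z>1$. By the law of large numbers and the singular value bound in Lemma B.1, with probability tending to one,

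$$\|\Pi_\perp y\|^2\ge\sigma_Z^2N/2,\qquad\|y\|^2\le3\sigma_Z^2N,\qquad XX^\top\succeq NI/10,\qquad\|X\|_F^2\le3N^2.$$

On the set $E=\{\beta:\|\Pi_\perp X\beta\|^2\le\sigma_Z^2N/8\}$, the likelihood is therefore at most $e^{-\sigma_Z^2N/16}$.

To bound the marginal likelihood from below, restrict to $\lambda_j\in[1,2]$ for all $j$, $N\delta^2/\sigma_Z^2\in[1,2]$, and $\operatorname{tr}V_\Gamma\le3N$. By (16), with probability tending to one this set has prior mass at least $e^{-CN}$, for an absolute constant $C$.

Integrating out $\beta$ gives the covariance $V_\Gamma+\delta^2X\Lambda X^\top$. It dominates $\sigma_Z^2I/10$ and has trace at most $27\sigma_Z^2N$. The marginal likelihood is thus at least $(C\sigma_Z)^{-N}$, again with $C$ absolute. For sufficiently large $\sigma_Z$, the posterior mass of $E$ tends to zero.

Finally, the posterior covariance of $X\beta$ given $\phi$ is at most $V_\Gamma$, and $\operatorname{tr}(\Pi_\perp V_\Gamma)=N/2$. Hence

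$$\liminf\mathcal R(0)\ge\liminf\frac{\mathbb E\|\Pi_\perp X\beta\|^2}N-\frac12\ge\frac{\sigma_Z^2}8-\frac12>0.\qquad∎$$
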